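# Zeroth-Order Feedback Optimization for Cooperative Multi-Agent Systems Without a Communication Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $n$ agents who each control one block of a $d$-dimensional joint action, measure only their own cost, and seek a stationary point of the average cost. Known methods with convergence rates rely on communicated cost values. We show that communication can be removed at almost no loss. If the agents influence one another reciprocally, up to a factor that may be polynomially large, they can reach mean squared gradient norm $\epsilon$ in $O(d\log n/\epsilon)$ rounds without sending a message. This is within a factor $\log n$ of the lower bound for centralized algorithms. The method needs no connectivity, no minimum coupling strength and no set-up phase, and it tolerates adversarial measurement errors of inverse-polynomial size. For connected patterns of one-way influences we prove a dichotomy. If the influences and any available links form a strongly connected graph, then $O(d/\epsilon+n^3)$ rounds suffice. Otherwise no algorithm converges.**

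## I. INTRODUCTION

This paper concerns the *cooperative multi-agent optimization* problem

$$\min_{x^i\in\mathbb R^{d_i}}\ f(x)=\frac1n\sum_{j=1}^n f_j(x^1,\dots,x^n).\tag{1}$$

Agent $i$ chooses the action $x^i$ and observes only the value of its own smooth, possibly nonconvex cost $f_i$ at the joint action $x\in\mathbb R^d$. Routing, sensor coverage and wind farm control all give problems of this kind.

Tang, Ren and Li [1] proposed zeroth-order feedback optimization (ZFO) for (1). In ZFO, each agent sends its neighbors a table of $n$ cost differences at every iteration. The mean squared gradient norm falls below $\epsilon$ after $O(\bar b\sqrt n\,d/\epsilon^2)$ rounds, where $\bar b$ is an average network delay. They asked whether the dependence on the network can be improved. The earlier rule of Marden, Young and Pao [7] uses no network, but it applies to finite games and its guarantee is asymptotic.

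These results suggest that communication is the price of fast cooperation. We show that for a large class of systems it is not, because the coupling between the costs can do the network's work.

### A. Our Contributions

First, we give an algorithm without communication for systems with *reciprocal* influences. It needs $O(d\log n/\epsilon)$ rounds, counting every joint action played (Theorem 1). A central controller that sees all costs needs $\Omega(d/\epsilon)$ rounds in high dimension.

The difficulty is the dependence on $n$. Probing gives each agent a row of the Jacobian of $(f_1,\dots,f_n)$, whereas a descent step requires the column sums. Signalling the rows one agent at a time takes about $nd$ rounds per step. Simultaneous signals add up in the costs, but with about $n^2$ weights that the senders do not know. We arrange the agents in shallow layers so that each sender needs only *one* unknown number, which the layers ahead of it can compute. Arithmetic modulo one keeps errors from growing between layers.

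Second, we treat arbitrary one-way influences. If they form a strongly connected graph at the initial point, then after one calibration each gradient step takes at most $10d$ rounds, whatever the topology (Theorem 2).

Third, we show that convergence is impossible when some influence lies on no feedback cycle (Theorem 3). For connected interaction patterns, this determines exactly which communication links are needed (Corollary 2).

### B. Related Work

*a) Zeroth-order optimization:* The journal version [2] of [1] covers constraints and noise. Zheng, Javidi and Touri [3] obtain nearly the same exponent in $\epsilon$ with diminishing step sizes. Shen et al. [4] allow asynchronous updates when the global cost is supplied to the agents. All of these methods use communication. The centralized rate is $O(d/\epsilon)$ [5], and Xia and Yuan [6] proved a matching lower bound in high dimension.

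*b) Payoff-based learning:* Agents who follow their own cost gradients reach Nash equilibria in suitable games [9], and these need not be stationary for (1). The rule in [7] selects welfare maximizers in interdependent finite games. Menon and Baras [8] prove asymptotic convergence in finite games when the union of an interaction graph and a communication graph is strongly connected. The graph condition in our Corollary 2 is theirs. We add its necessity and a rate for continuous actions.

*c) Implicit communication:* Using actions as signals is an established idea in decentralized control [10], [11], multiplayer bandits [12] and power control [13]. To our knowledge, no earlier scheme solves (1) with an overhead logarithmic in the number of agents.

*d) Computation over networks:* We borrow several tools. Modular sums of superposed signals underlie compute-and-forward [14]. Zhan et al. [15] relate summation to broadcast by duality in linear deterministic networks. The proof of Theorem 2 adapts this duality, together with Tomlinson–Harashima precoding [16] and successive relay decoding [17], to arbitrary real gains and $O(d)$ rounds. Our clustering is the random-shift method of [18], which builds on [19], and our pipelined flooding follows [20].

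### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\nabla^i$ for the gradient with respect to $x^i$. The index $s\in\{1,\dots,d\}$ runs over scalar coordinates. The fractional part of $y$ is $\{y\}$, and $\equiv$ denotes equality modulo one. The expression $y\pm\nu$ stands for a number within $\nu$ of $y$.

## II. PROBLEM FORMULATION

There are $n\ge2$ agents, and $d=\sum_i d_i$. They act in synchronous rounds. Each knows its index, the dimensions and the constants in our assumptions, and has private randomness. Information is restricted in two ways.

1) **Finite-precision zeroth-order information.** When $x$ is played, agent $j$ reads $f_j(x)\pm\delta$. An adversary who knows the past and the current action may choose the errors.

2) **No communication.** An agent sees its own actions and readings, and nothing else.

The model of [1] has $\delta=0$. We allow $\delta>0$ because exact readings would let an agent hide an entire gradient in the digits of one action.

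As in [1], the goal is to produce iterates $x(0)=x_0,x(1),\dots$, with agent $i$ knowing $x^i(t)$, such that

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\big[\|\nabla f(x(t))\|^2\big]\le\epsilon.\tag{2}$$

For $i\ne j$, the *influence of $i$ on $j$* is $a_{ji}(x):=\|\nabla^if_j(x)\|_\infty$.

### A. Examples

*Pairwise interactions.* Let $f_j(x)=\phi_j(x^j)+\sum_{i\neq j}\omega_{ji}\psi_{ij}(\|x^i-x^j\|^2)$ with $\psi_{ij}=\psi_{ji}$ and positive weights. Then $a_{ji}=(\omega_{ji}/\omega_{ij})a_{ij}$. The influences are reciprocal, although they may be arbitrarily weak and may appear or vanish as the agents move.

*Routing.* Let $f_j(x)=\sum_r x^j_r\,c_r(\sum_ix^i_r)$, where $x^j_r$ is the load of agent $j$ on route $r$. Then $a_{ji}\le\kappa a_{ij}$ wherever the loads on each shared route are within a factor $\kappa$ of one another.

*Wind farms.* Wakes travel downstream, so the influences are one-way. Corollary 2 identifies the links that such a system needs.

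*Communication links.* Suppose agent $i$ can send one number $m_i$ per round along its outgoing arcs in a directed graph $\mathcal C$. Agent $j$ can then evaluate

$$\tilde f_j(x,m)=f_j(x)+\frac Gn\Big(\sum_{i:(i,j)\in\mathcal C}m_i-\deg^{\rm out}_{\mathcal C}(j)\,m_j\Big),\tag{3}$$

where $G$ is the Lipschitz constant of the costs. These costs still average to $f$, are $2G$-Lipschitz, and have $d+n\le2d$ variables. Thus a link is a special case of an influence, with strength at least $G/n$.

## III. ALGORITHM

Let $G$ and $L$ be the Lipschitz and smoothness constants, and let $\kappa$ be the reciprocity constant (see Section IV). In this section and in the proofs of Theorems 1 and 2, we replace $f_j(x)$ by $(L/G^2)f_j(Gx/L)$, so that $G=L=1$. For $\epsilon\le1$, set

$$N=\lceil100\kappa d/\epsilon\rceil,\qquad R=\lceil10\ln(5n)\rceil,\qquad\nu=N^{-23}.$$

### A. Preliminaries on Signalling Through the Costs

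Fix a point $x$ at which every agent has taken a reading, and let $u=\nu/d$. Agent $i$ *sends* $\xi^i\in[-1,1]^{d_i}$ by playing $x^i+u\xi^i$. Agents send zero unless instructed otherwise. Agent $j$ *hears* $Y_j$, the change from its reading at $x$ divided by $u$.

If $\delta\le\nu^2/N^2$, the Taylor remainder and the two reading errors total at most $du^2/2+2\delta\le du^2$. Hence

$$Y_j=\sum_i\langle\nabla^if_j(x),\xi^i\rangle\pm\nu.\tag{4}$$

A *word* is an integer of absolute value at most $N^{13}$. Any set of agents holding the same word $m$ can *call* it in two rounds. Each caller draws a fresh $w^i$ uniformly from $[-1,1]^{d_i}$, sends $w^i$, and then sends $mN^{-13}w^i$. A listener hears $Y$ and then $Y'$. If $|Y|\ge N^{-8}$, it *receives* the integer nearest to $N^{13}Y'/Y$.

A *flood of length $\ell$* consists of $\ell$ successive calls, each made by all participants who know the word so far.

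### B. Our Proposed Algorithm

> **Algorithm 1: Silent Feedback Optimization**
>
> **Require:** $N$, $R$, number of iterations $K$, initial point $x_0$.
>
> **for** $t=0,\dots,K-1$, with all signals sent around $x=x(t)$, **do**
>
> 1. Each agent estimates the gradient of its own cost.
> 2. The agents form random clusters of depth at most $R$.
> 3. Each agent learns who is in its cluster, and whether the cluster contains everyone it noticeably affects.
> 4. Each cluster adds the estimates of its members.
> 5. The agents that passed the test in Step 3 take a gradient step.
>
> **end**

Every step has a fixed length. The details follow.

1) **Probing.** The agents play $x$. Then, for each coordinate $s$ in turn, its owner sends the corresponding unit vector. Agent $j$ hears $\hat g_{js}$ and rounds $N\hat g_{js}$ to the nearest integer $z_{js}$. By (4),

$$|z_{js}|\le N,\qquad|z_{js}/N-\partial_sf_j(x)|\le1/N.\tag{5}$$

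Call $j\ne i$ a *stakeholder* of $i$ if $z_{js}\ne0$ for some coordinate $s$ of $i$. Let $\Gamma$ be the directed graph with an arc $i\to j$ whenever $i\neq j$ and $|\hat g_{js}|\ge N^{-2}$ for some coordinate $s$ of $i$. Each agent knows its incoming arcs.

2) **Clustering.** Each agent $v$ draws an integer $\tilde E_v\ge0$ with $\mathbb P(\tilde E_v\ge m)=0.9^m$ and sets $E_v=\min\{\tilde E_v,R\}$. A *label* $(v,E_v,\ell)$ has score $E_v-\ell$. A higher score is better, and ties favor the smaller $v$. A label fits in one word.

Agent $j$ starts with the label $(j,E_j,0)$. In each of $R$ sweeps, the agents call their labels one at a time. At the end of a sweep, $j$ increases $\ell$ by one in the labels of its in-neighbors in $\Gamma$. It keeps the best of these and its own label.

The final label gives the agent's *center* $v$ and *layer* $\ell$. Agents with the same center form a cluster.

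3) **Announcing.** Each agent $i$ in turn starts a flood of length $2R$ carrying its label. In one further call, those stakeholders of $i$ that have a different center call a fixed veto word. Agent $i$ is *active* if it receives no veto.

4) **Adding.** A predetermined block of $18Rd_i$ rounds belongs to each agent $i$. A cluster works during the rounds that belong to its members, so different clusters never send together.

Consider a cluster $S$ with layers $S_0=\{v\},S_1,\dots,S_R$, some possibly empty. Each member $k$ draws $w^k\in[-1,1]^{d_k}$ and $r_k\in[-1,1]$ uniformly, and keeps them throughout this step. These draws are separate from those used in calls. For $k\in S_\ell$ with $\ell\ge1$, define

$$c_k=\sum_{j\in S_{\ell-1}}r_j\langle\nabla^kf_j(x),w^k\rangle.\tag{6}$$

This is the one number that $k$ must learn.

Suppose that the members of $S_0,\dots,S_q$ hold integers $b_k$, and that those outside $S_0$ have estimates $\hat c_k$. The procedure $\mathsf{Add}(q)$ starts with $\mu_k=\{b_k/N^2\}$ for $k\in S_q$. For $\ell=q,\dots,1$ it spends one round as follows:

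$$\text{each }k\in S_\ell\text{ sends }\frac{\mu_k\,w^k}{N^8\,\hat c_k},\qquad\text{each }j\in S_{\ell-1}\text{ sets }\mu_j=\Big\{\frac{b_j}{N^2}+N^8r_jY_j\Big\}.\tag{7}$$

The center rounds $N^2\mu_v$ to the nearest integer and outputs its residue modulo $N^2$ in $(-N^2/2,N^2/2]$.

The cluster first *calibrates* its members in order of increasing layer. To calibrate $k\in S_\ell$ with $\ell\ge 1$:

- Agent $k$ sends $w^k$ alone.
- Each $j\in S_{\ell-1}$ rounds $N^{11}r_jY_j$ to the nearest integer and writes it with 12 signed digits in base $N$.
- Twelve runs of $\mathsf{Add}(\ell-1)$ sum these integers digit by digit. The lower layers contribute zeros.
- The center sends the total through a flood of length $R$ within $S$. Agent $k$ multiplies it by $N^{-11}$ to obtain $\hat c_k$.

Then, for each coordinate $s$ owned by a member, the cluster computes $Z_s=\sum_{j\in S}z_{js}$ by $\mathsf{Add}(R)$, and the center floods $Z_s$ in the same way.

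A calibration takes at most $15R$ rounds and a coordinate takes at most $3R$, so the allotted rounds suffice.

5) **Updating.** Each active agent subtracts $Z_s/(nN)$ from each of its coordinates $s$. The other agents keep their actions.

To define the algorithm even when a transmission fails, we clip all signal and update entries to $[-1,1]$. An agent that lacks the data for an instruction uses zero.

*Remark 1.* In (7), an agent outside the center generally learns no meaningful partial sum. Only the total of the $\mu_j$ over a layer matters, and only modulo one. For this reason the signals of different senders never have to be separated.

## IV. CONVERGENCE ANALYSIS

**Assumption 1.** Each $f_j$ is $G$-Lipschitz with $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Reciprocity).** There is $\kappa\ge1$ such that $a_{ji}(x)\le\kappa\,a_{ij}(x)$ for all $i\ne j$ and all $x$.

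Assumption 2 is used only at the iterates. Throughout this section, $0<\epsilon\le G^2$ and $K=\lceil8L\Delta/\epsilon\rceil$.

**Theorem 1 (Main result).** *Let Assumptions 1 and 2 hold. Set $N=\lceil100\kappa dG^2/\epsilon\rceil$ and suppose $\delta\le N^{-50}G^2/L$. Then Algorithm 1 achieves (2). Each iteration takes at most $25d\lceil10\ln(5n)\rceil$ rounds, and every action played in iteration $t$ lies within distance $N^{-23}G/L$ of $x(t)$.*

**Corollary 1 (Sample complexity).** *Under the conditions of Theorem 1, and for $\epsilon\le L\Delta$, the number of rounds needed without communication is*

$$T=O\Big(\frac{L\Delta\,d\log n}{\epsilon}\Big).$$

The next two results drop reciprocity.

**Theorem 2 (One-way influences).** *Let Assumption 1 hold. Suppose that, for a known $\gamma>0$, the arcs $i\to j$ with $a_{ji}(x_0)\ge\gamma$ form a strongly connected graph. The graph itself need not be known. Set $N=\lceil100dG^3/(\gamma\epsilon)\rceil$ and suppose $\delta\le N^{-50\lceil\log_2n\rceil}G^2/L$. Then an algorithm without communication achieves (2) in $10dK+O(n^3)$ rounds.*

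An instance has *pattern* $\mathcal P$ and *strength* $\gamma$ if $a_{ji}(x_0)\ge\gamma$ for every arc $i\to j$ of the directed graph $\mathcal P$, and $a_{ji}$ vanishes identically for all other pairs $i\neq j$.

**Theorem 3 (Impossibility).** *Allow exact readings and unlimited messages along a directed graph $\mathcal C$. Suppose some arc of $\mathcal P$ lies on no directed cycle of $\mathcal P\cup\mathcal C$. Then there are $\epsilon>0$ and two instances of pattern $\mathcal P$ and strength $1/2$, both satisfying Assumption 1, such that no algorithm achieves (2) on both, for any number of iterates or rounds.*

**Corollary 2 (Dichotomy).** *Let $\mathcal P$ be connected when directions are ignored. Let readings be exact, and let each link of $\mathcal C$ carry one number per round. If $\mathcal P\cup\mathcal C$ is strongly connected, then instances of pattern $\mathcal P$ and any known positive strength that satisfy Assumption 1 can be solved in $O(dK+n^3)$ rounds. Otherwise no algorithm solves all of them.*

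*Proof.* In the first case, apply Theorem 2 to the costs (3). In the second case, some arc of $\mathcal P$ joins two different strongly connected components of $\mathcal P\cup\mathcal C$, and Theorem 3 applies. □

The theorems are proved in Appendices I–III. We add four comments.

1) **Comparison with a central controller.** Xia and Yuan [6] prove the following, for absolute constants $c,C>0$. Suppose $\epsilon/c\le L\Delta\le G^2$ and $d\ge C(L\Delta/\epsilon)\log(2+L\Delta/\epsilon)$. Then a randomized algorithm needs $\Omega(dL\Delta/\epsilon)$ exact values of a $G$-Lipschitz, $L$-smooth function $f$ with initial gap at most $\Delta$ to find a point with $\|\nabla f\|^2\le\epsilon$ with probability $2/3$.

This bound applies to our classes. Take $f_j(x)=f(x)+\beta_j\sum_ix^i_1$, where $\sum_j\beta_j=0$ and $2G\le|\beta_j|\le4G$. All influences then lie in $[G,5G]$, and a round reveals only one value of $f$. The local Lipschitz constants grow, but our round counts do not depend on them. By Markov's inequality, (2) yields a point with $\|\nabla f\|^2\le 3\epsilon$ with probability $2/3$. In this regime Corollary 1 is therefore optimal up to $\log n$, even against agents with unlimited communication.

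2) **Dependence on network size and accuracy.** The bound of [1] scales as $\bar b\sqrt n\,d/\epsilon^2$. For reciprocal systems, Corollary 1 replaces $\bar b\sqrt n$ by $\log n$ and $\epsilon^{-2}$ by $\epsilon^{-1}$, and it uses no network.

3) **Dependence on the coupling.** Theorem 1 needs no lower bound on the influences. An influence that is too weak to return a signal is also too weak to matter in (2). The constant $\kappa$ affects only the precision.

4) **Precision.** Relative to the scale $G^2/L$, Theorem 1 needs $O(\log N)$ accurate bits per reading, and Theorem 2 needs $O(\log n\log N)$. The exponents are not optimized and are far too large for physical sensors. The results concern complexity, and we do not propose the protocols for direct deployment.

## V. CONCLUSION

Agents with reciprocal influences can solve (1) without communication, within a logarithmic factor of the centralized number of rounds. For general connected patterns, links are needed only to close feedback cycles.

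It remains open 1) whether the factor $\log n$ in Theorem 1 is necessary, 2) whether Theorem 2 holds without its calibration and with $O(\log N)$ bits of precision, and 3) what the optimal dependence on $n$ is under measurement noise of constant variance.

## APPENDIX I
## PROOF OF THEOREM 1

Fix one iteration and condition on its starting point $x$. Note that $n\le d\le N/100$, $\kappa\le N/100$ and $24\le R\le12n$. The bound on $\delta$ gives (4). The iteration takes

$$(d+1)+2nR+n(4R+2)+18Rd\le25Rd$$

rounds, and every perturbation has norm at most $u\sqrt d\le\nu$.

We use one elementary fact. Let $w$ be uniform on a cube $[-1,1]^m$, let $b\ne0$, and let $c$ be a constant. Then

$$\mathbb P\big(|\langle b,w\rangle+c|<\alpha\|b\|_\infty\big)\le\alpha.\tag{8}$$

To see this, condition on all entries of $w$ except one at which $b$ is largest in absolute value.

A *miss* occurs when a listener $j$ receives nothing although some caller $i$ has $a_{ji}\ge N^{-3}$.

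**Lemma 1.** *A listener never receives a wrong word, and it receives nothing if there are no callers. Given the past, a particular listener misses a particular call with probability at most $2N^{-5}$.*

*Proof.* Let $y=\sum_i\langle\nabla^if_j,w^i\rangle$, summed over the callers. By (4), $Y=y\pm\nu$ and $Y'=mN^{-13}y\pm\nu$. If $|Y|\ge N^{-8}$, then

$$|N^{13}Y'/Y-m|\le2\nu N^{21}<1/2.$$

With no callers, $|Y|\le\nu<N^{-8}$. A miss requires $|y|<2N^{-8}$, and (8) bounds the probability of this event. □

**Lemma 2.** *If $j$ is a stakeholder of $i$, then $\Gamma$ contains both $i\to j$ and $j\to i$. For every arc $i\to j$ of $\Gamma$, both $a_{ji}$ and $a_{ij}$ are at least $N^{-3}$.*

*Proof.* A stakeholder has $|\hat g_{js}|\ge1/(2N)$ for some coordinate $s$ of $i$. This gives the arc $i\to j$ and $a_{ji}\ge1/(3N)$. Reciprocity gives $a_{ij}\ge1/(3\kappa N)\ge N^{-2}+\nu$, so $j\to i$ is also an arc.

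Any arc $i\to j$ has $a_{ji}\ge N^{-2}/2$. Hence $a_{ij}\ge N^{-2}/(2\kappa)\ge N^{-3}$. □

The *ideal label* of $j$ is the best of the labels $(v,E_v,\operatorname{dist}_\Gamma(v,j))$, over all $v$ that can reach $j$. Call $i$ *covered* if all its stakeholders have the same ideal center as $i$.

**Lemma 3.**

1. *Ideal layers are at most $R$. An agent in ideal layer $\ell\ge1$ has an in-neighbor with the same ideal center and ideal layer $\ell-1$.*
2. *If no miss occurs, Step 2 produces the ideal labels. After Step 3, each agent then knows all members of its cluster and their layers, and the active agents are exactly the covered ones.*
3. *Given the outcome of Step 1, each agent is covered with probability at least $1/2$.*

*Proof.* 1) The ideal score of $j$ is at least $E_j\ge0$, so its layer is at most $R$. Let $k$ precede $j$ on a shortest path from its ideal center $v$. Suppose another center $v'$ were better than $v$ at $k$. Since $\operatorname{dist}(v',j)\le\operatorname{dist}(v',k)+1$, it would also be better at $j$, a contradiction.

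2) Every label that an agent holds records the length of a walk to that agent, so it is no better than the ideal label. By part 1, Lemma 2 and induction, agents in ideal layer $\ell$ hold their ideal labels after $\ell$ sweeps.

Two members of a cluster are joined through the center by a path of length at most $2R$. By Lemma 2, every step of this path carries calls in both directions. Each announcement therefore reaches the whole cluster. By the same lemma it reaches all stakeholders, and any veto returns to the announcer.

3) First use the untruncated variables $\tilde E_v$. Fix $i$, and let $X_v=\tilde E_v-\operatorname{dist}(v,i)$ for the agents $v$ that can reach $i$. Put $X_{-v}=\max_{v'\ne v}X_{v'}$, with an empty maximum equal to $-\infty$. Conditioning on the other variables and using the geometric tail gives

$$\mathbb P(X_v\ge X_{-v}+3)\ge0.9^3\,\mathbb P(X_v\ge X_{-v}).$$

The events on the left are disjoint, and those on the right cover all outcomes. Thus, with probability at least $0.729$, some center leads all others at $i$ by at least three.

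By Lemma 2, each score at a stakeholder of $i$ differs by at most one from the corresponding score at $i$. The leading center therefore wins at every stakeholder. Truncation changes some variable with probability at most $n\,0.9^R\le1/5$, and $0.729-0.2>1/2$. □

Call the iteration *good* if no miss occurs and all the numbers (6), defined using the ideal clusters, satisfy $|c_k|\ge N^{-7}$.

**Lemma 4.** *The iteration is good with probability at least $1-4d/N^2$.*

*Proof.* Fix $k\in S_\ell$ with $\ell\ge1$. By Lemmas 2 and 3, some $j\in S_{\ell-1}$ has $a_{jk}\ge N^{-3}$. By (8), $|\langle\nabla^kf_j,w^k\rangle|\ge N^{-5}$ except with probability $N^{-2}$. Given this, applying (8) to $r_j$ shows that $|c_k|\ge N^{-7}$ except with probability $N^{-2}$.

There are fewer than $N^3$ pairs of a call and a listener. By Lemma 1, the total failure probability is at most $(2n+2)/N^2\le4d/N^2$. □

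**Lemma 5.** *In a good iteration, every active agent receives $Z_s=\sum_{j=1}^nz_{js}$ for each of its coordinates $s$.*

*Proof.* We first show that $\mathsf{Add}(q)$ returns $\sum_kb_k$ exactly, provided that $|b_k|\le N$ and that $|\hat c_k-c_k|\le N^{-10}$ in layers $1,\dots,q$.

Under these conditions $|\hat c_k|\ge N^{-7}/2$. The signals in (7) therefore lie in the unit cube, and $c_k/\hat c_k=1\pm2N^{-3}$. By (4) and (6),

$$\sum_{j\in S_{\ell-1}}N^8r_jY_j=\sum_{k\in S_\ell}\mu_k\frac{c_k}{\hat c_k}\pm|S_{\ell-1}|N^8\nu.$$

Since $0\le\mu_k<1$, it follows that

$$\sum_{j\in S_{\ell-1}}\mu_j\equiv\sum_{j\in S_{\ell-1}}\frac{b_j}{N^2}+\sum_{k\in S_\ell}\mu_k\pm\big(2|S_\ell|N^{-3}+|S_{\ell-1}|N^{-15}\big).$$

Summing over the layers gives

$$\mu_v\equiv N^{-2}\sum_kb_k\pm3nN^{-3}.$$

The error is less than $N^{-2}/2$, and $|\sum_kb_k|\le nN<N^2/2$. The output is therefore exact.

Next, we show by induction on $\ell$ that calibration is accurate. Let $k\in S_\ell$. What each $j$ hears from $k$ satisfies $|Y_j|\le\sqrt d+\nu$, so the rounded integers have absolute value below $N^{12}$. Twelve digits thus suffice, and the total is a word.

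The procedure $\mathsf{Add}(\ell-1)$ uses only earlier calibrations, and none when $\ell=1$. It therefore sums these integers exactly, and

$$|\hat c_k-c_k|\le n\big(\nu+N^{-11}/2\big)\le N^{-10}.$$

In particular, calibration errors do not accumulate from one layer to the next.

By (5), the cluster now computes $\sum_{j\in S}z_{js}$ exactly. If the owner of $s$ is active, then $z_{js}=0$ for every $j\notin S$. □

We can now prove Theorem 1. Let $\Pi$ be the projection onto the coordinates of the covered agents, and let $g_s=\sum_jz_{js}/(nN)$. By (5), $\|g-\nabla f(x)\|^2\le d/N^2$. In a good iteration the next iterate is $x^+=x-\Pi g$, and smoothness gives

$$f(x^+)\le f(x)-\tfrac12\|\Pi\nabla f(x)\|^2+\tfrac12\|\Pi(g-\nabla f(x))\|^2.\tag{9}$$

In any iteration, clipping ensures that $f(x^+)\le f(x)+\sqrt d+d/2$. Since $\|\nabla f\|\le1$, inequality (9) therefore holds in all cases once $2d$ is added for an iteration that is not good.

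Taking expectations and using Lemmas 3 and 4,

$$\mathbb E[f(x^+)\mid x]\le f(x)-\frac14\|\nabla f(x)\|^2+\frac{9d^2}{N^2}.$$

Summing over the iterations yields

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\big[\|\nabla f(x(t))\|^2\big]\le\frac{4\Delta}K+\frac{36d^2}{N^2}\le\epsilon.\qquad\square$$

## APPENDIX II
## PROOF OF THEOREM 2

Feedback cycles may now have length $n$, so the sums must be pipelined while many agents send at once. The agents probe at $x(t)$ as in Step 1, but they do all other signalling around $x_0$, where the gains stay fixed.

Normalize $G=L=1$, take $N$ from Theorem 2, and set

$$J=\lceil\log_2n\rceil,\qquad M=N^{7J},\qquad\nu=N^{-14J-10}.$$

Then $\delta\le\nu^2/N^2$, so (4) and (5) hold. We also have $n\le d\le N/100$ and $\gamma\ge100/N$.

### A. Calibration

Each agent draws $w^i$ uniformly from its cube once. From now on, sending a scalar $\xi_i$ means sending $\xi_iw^i$ around $x_0$.

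The agents take a reading at $x_0$. Each agent $i$ then sends $1$ alone, and each agent $j$, including $i$, rounds what it hears to the nearest multiple $h_{ji}$ of $\nu$. Thus $h_{ji}=\langle\nabla^if_j(x_0),w^i\rangle\pm2\nu$, and

$$Y_j=\sum_ih_{ji}\xi_i\pm3n\nu\qquad\text{whenever }\|\xi\|_\infty\le1.\tag{10}$$

Call the arc $i\to j$ *usable* if $|h_{ji}|\ge N^{-3}$. By (8), the usable arcs form a strongly connected graph except with probability $n^2/N^2$. We assume this event until the last paragraph of the proof.

By (10), a lone sender can convey a digit $m$ in base $\nu^{-1/2}$ along its usable arcs by sending $m\nu^{1/2}$. Indeed, the decoding error is at most $3nN^3\nu^{1/2}<1/2$. Four digits encode a triple $(j,i,h_{ji})$ or a blank.

Order the $n^2$ triples by $(j,i)$. In each sweep, the agents take turns sending the smallest triple that they know and have not yet sent. We claim that everyone knows $h$ after $n^2+n$ sweeps.

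Fix a triple $\theta$ and a usable path $v_0,v_1,\dots$ from its origin. We show by induction on $r+q$ that, by the end of sweep $r+q$, agent $v_r$ has sent either $\theta$ or at least $q$ smaller triples. This is trivial for $q=0$.

Let $q\ge1$. Before sweep $r+q$, agent $v_r$ knows either $\theta$ or at least $q$ smaller triples. This is immediate for $r=0$, and otherwise follows from the case $(r-1,q)$. By the case $(r,q-1)$, it has already sent either $\theta$ or at least $q-1$ smaller triples. If the assertion does not yet hold, the agent has an unsent triple no larger than $\theta$, and it sends one in this sweep.

Taking $q=n^2$ proves the claim. Calibration thus takes $O(n^3)$ rounds.

### B. A Pipelined Code

Group $2(d+n)$ rounds into *frames* $\tau=1,\dots,d+n$ of two rounds each. The signals of an agent over these rounds form a vector in $\mathbb R^{2(d+n)}$.

**Lemma 6.** *Let $A\in\mathbb R^{n\times n}$. Suppose that for each $k\ge2$ there is $j<k$ with $|A_{kj}|\ge N^{-3}$. Then there are matrices $U_1,\dots,U_n\in\mathbb R^{d\times2(d+n)}$ and vectors $p_{k,s}\in\mathbb R^{2(d+n)}$, for $k\ge2$ and $1\le s\le d$, such that, with $C_k=\sum_jA_{kj}U_j$:*

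1. *The entries of $U_j$ have absolute value at most $N$, and row $s$ vanishes on the frames $\tau<s+j$.*
2. *$\|p_{k,s}\|_1\le M$, and $p_{k,s}$ vanishes on the frames $\tau\ge s+k$.*
3. *$(C_kp_{k,s})_s=1$, and $|(C_kp_{k,s})_{s'}|\le N^{-4}$ for all $s'>s$.*

*Proof.* Fill the positions of the $U_j$ that are allowed to be nonzero with independent standard Gaussians. Fix $k$. The entries of $C_k$ are independent centered Gaussians. Those in row $s$ and frame $\tau$ have standard deviation $\sigma_{\tau-s}$, where

$$\sigma_l^2=\sum_{j\le l}A_{kj}^2.$$

This sequence is nondecreasing, vanishes for $l\le0$, and has $\sigma_{k-1}\ge N^{-3}$.

Let $q_m$ count the indices $l\le k-1$ with $\sigma_l\ge N^{-3-7m}$. Then $1\le q_0\le\dots\le q_J<2^J$, so $q_{m+1}\le2q_m$ for some $m<J$. Write $q=q_m$, $q'=q_{m+1}$ and $\lambda=N^{-3-7m}$.

Fix $s$, and restrict $C_k$ to the $2q$ columns of frames $s+k-q,\dots,s+k-1$. In this window:

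- the entries of row $s$ have standard deviation at least $\lambda$;
- the entries of rows $s'\ge s+q'$ have standard deviation less than $N^{-7}\lambda$;
- at most $q'-1<2q$ rows satisfy $s<s'<s+q'$.

Choose a unit vector $\omega$ supported on the window and orthogonal to this last group of rows, as a measurable function of those rows alone. It is independent of the other rows. Given $\omega$, the variable $(C_k\omega)_s$ is centered Gaussian with standard deviation at least $\lambda$. For $s'\ge s+q'$, the variable $(C_k\omega)_{s'}$ is centered Gaussian with standard deviation at most $N^{-7}\lambda$. Hence

$$\mathbb P\big(|(C_k\omega)_s|<N^{-2}\lambda\big)\le N^{-2},\qquad\mathbb P\big(|(C_k\omega)_{s'}|>N^{-6}\lambda\big)\le2e^{-N^2/2}.$$

Each entry of a $U_j$ exceeds $N$ in absolute value with probability at most $2e^{-N^2/2}$. Over all indices, these bad events have total probability at most $ndN^{-2}+4N^3e^{-N^2/2}<1/2$.

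Outside these events, set $p_{k,s}=\omega/(C_k\omega)_s$. Property 3 follows, and $\|p_{k,s}\|_1\le\sqrt{2n}\,N^2/\lambda\le M$. □

All agents know $h$. They can therefore select the same numberings and codes below by a rule fixed in advance.

They divide their signals by $NM$ before sending, and multiply what they hear by $NM$. By (10), they can then use signals of size up to $NM$, with error at most

$$\nu'=3n\nu NM\le N^{-8}/M.$$

### C. Summation

Choose a root. Number the agents so that the root is $1$ and each $k\ge2$ has a usable arc to some $j<k$. Apply Lemma 6 to $A=h^{\mathsf T}$, so that $C_k=\sum_jh_{jk}U_j$. Play the frames in *decreasing* order, and let $Y_k$ be the vector that agent $k$ hears.

The root sends zero. Each agent $k\ge2$ sends $\xi_k=\sum_s\mu_{k,s}p_{k,s}$, where, for $s=d,\dots,1$,

$$\mu_{k,s}=\Big\{\frac{z_{ks}}{N^2}+(U_kY_k)_s-\sum_{s'>s}\mu_{k,s'}(C_kp_{k,s'})_s\Big\}.$$

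This rule is causal. The number $\mu_{k,s}$ depends only on frames $\tau\ge s+k$, and it is used only in frames $\tau<s+k$, which are played later. The entries of $\xi_k$ are at most $dM\le NM$ in absolute value. By property 3,

$$(C_k\xi_k)_s\equiv\frac{z_{ks}}{N^2}+(U_kY_k)_s\pm dN^{-4}.\tag{11}$$

The rescaled form of (10) and property 1 give

$$\sum_{j=1}^n(U_jY_j)_s=\sum_{k=2}^n(C_k\xi_k)_s\pm N^3\nu'.\tag{12}$$

Substitute (11) into (12). The terms $(U_kY_k)_s$ with $k\ge2$ cancel, leaving

$$(U_1Y_1)_s\equiv N^{-2}\sum_{k\ge2}z_{ks}\pm\big(ndN^{-4}+N^3\nu'\big).$$

The error is less than $N^{-2}/2$, and $nN<N^2/2$. The root therefore recovers every $Z_s=\sum_kz_{ks}$ exactly.

### D. Broadcast and Descent

Keep the same root. Renumber the agents so that each $k\ge2$ has a usable arc from some $j<k$. Apply Lemma 6 to $A=h$, and play the frames in increasing order. Agent $j$ is to send $U_j^{\mathsf T}Z$, whose entries are at most $dN^3\le NM$ in absolute value. By property 1, it first needs $Z_s$ in frame $s+j$.

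Suppose that all signals and earlier decodings are correct through frame $s+k-1$. By property 2, agent $k\ge 2$ can then compute

$$\langle p_{k,s},Y_k\rangle=Z_s+\sum_{s'<s}(C_kp_{k,s})_{s'}Z_{s'}\pm\big(dN^{-2}+M\nu'\big).$$

It already knows $Z_{s'}$ for $s'<s$, and the error is less than $1/2$. It thus obtains $Z_s$ in time for frame $s+k$. By induction on the frames, every agent learns $Z$.

All agents now update $x(t+1)=x(t)-Z/(nN)$. An iteration takes $d+1+4(d+n)\le10d$ rounds. By (9) with $\Pi=I$, the average of $\|\nabla f(x(t))\|^2$ is at most $2\Delta/K+d/N^2$.

If the usable arcs are not strongly connected, the agents follow the same schedule with clipped or default values. The average is then still at most $1$. Its expectation is therefore at most

$$\frac{2\Delta}K+\frac{d+n^2}{N^2}\le\epsilon.\qquad\square$$

## APPENDIX III
## PROOF OF THEOREM 3

Let $i\to j$ be an arc of $\mathcal P$ with no return path in $\mathcal P\cup\mathcal C$. Put $\phi(y)=\sqrt{1+y^2}$ and $x_0=0$, and define

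$$f_l(x)=\sum_{k:(k,l)\in\mathcal P}\phi(x^k_1-\theta_{kl}).$$

Every $\theta_{kl}$ equals $1$, except that $\theta_{ij}=\theta\in\{1,2\}$. Both instances have pattern $\mathcal P$ and strength $1/2$. They satisfy Assumption 1 with $G=\sqrt n$, $L=1$ and $\Delta=3n$.

Let $V$ be the set of agents that can reach $i$ in $\mathcal P\cup\mathcal C$, including $i$ itself. No influence or link enters $V$ from outside, and $j\notin V$. Give the agents the same random choices in the two instances. By induction on the rounds, the members of $V$ have identical histories. In particular, the iterates of agent $i$ have the same law in both instances.

Let $m\ge1$ be the out-degree of $i$ in $\mathcal P$. The derivative of $f$ with respect to $y=x^i_1$ is

$$D_\theta(y)=\frac{(m-1)\phi'(y-1)+\phi'(y-\theta)}n.$$

The function $D_1$ vanishes only at $y=1$, where $D_2\ne0$. Both functions are continuous and tend to $\pm m/n$ as $y\to\pm\infty$. Hence

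$$c:=\inf_y\big(D_1(y)^2+D_2(y)^2\big)>0.$$

The left sides of (2) for the two instances sum to at least $c$. So (2) fails on one of them for $\epsilon=c/3$. □
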